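# Simulating Statistical Queries in Hybrid Noise Without Ranking Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning from examples that suffer both random classification noise, at rate $\eta$, and malicious errors, at rate $\beta$. Decatur showed that a statistical query algorithm of tolerance $\tau$ can be simulated in this setting for every $\eta<1/2$ and for $\beta$ up to a constant times $\tau(1/2-\eta)$. We give a short proof of this theorem with the same constant. The simulation amplifies the labels by a slowly increasing factor and stops at the first hypothesis whose simulated error is at most $\varepsilon$. It never compares two hypotheses, and it needs no relation between $\tau$ and $\varepsilon$. A single estimate, which follows from Hoeffding's inequality, justifies both the answers to the queries and the decision to stop. Finally, we show that the same argument accommodates changes in the distribution of examples.

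## 1 Introduction

A learning algorithm is more useful if it survives faults in its data, and a data set may contain several kinds of fault at once. In Valiant's probably approximately correct (PAC) model [10], two kinds have received particular attention. *Classification noise* [1] flips labels at random and may affect nearly half of the examples. *Malicious errors* [11] are rare, but each one lets an adversary supply a whole example.

Statistical query (SQ) algorithms offer a general defence against both. Kearns [8] showed how to simulate them under classification noise, and Decatur [5] did so under malicious errors. Decatur [6] then introduced the combined *classification and malicious* (CAM) error model. His main result, Theorem 3 of [6], says that tolerance $\tau$ suffices to withstand any $\eta<1/2$ together with $\beta=\Theta(\tau(1/2-\eta))$.

The difficulty is that $\eta$ is unknown. The proof in [6] writes each query as a quotient of noisy quantities and bounds the sensitivity of that quotient. It then runs the algorithm on a sequence of guesses for $\eta$ and selects the hypothesis with the fewest empirical disagreements. The sensitivity calculation and the construction of the guesses are omitted there. The selection rests on a separate theorem about ranking hypotheses under CAM error.

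Part of this argument has since become easier. For classification noise alone, the simplest treatment we know is that of Balcan and Feldman [3, Theorem 2.2 and Remark 2.3]. They split a query into a label-free part and a correlation, following Bshouty and Feldman [4], and use the short list of guesses of Aslam and Decatur [2]. The final selection remains, however. With an adversary present, it requires the further condition $\beta=O(\varepsilon(1/2-\eta))$, which is not a hypothesis of the theorem. That route therefore needs an analysis of the simulation, an analysis of the selection, and an argument relating $\tau$ to $\varepsilon$.

We show that the analysis of the simulation is enough. We try the guesses in increasing order, treat the error of each hypothesis as one more query, and stop as soon as the answer is at most $\varepsilon$. A guess that is too low pulls this answer toward $1/2$, by enough that the adversary cannot get a bad hypothesis accepted. A guess that is nearly right produces a good hypothesis. A guess that is slightly too high still produces a good hypothesis, and it pushes the answer down far enough to force acceptance.

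The estimator and the geometric spacing of the guesses are taken from [2, 3, 4]. The estimator is also the corrected loss of Natarajan et al. [9]. Charging malicious examples against the tolerance is Decatur's idea [5, 6]. Raising a guess until the data support it goes back to Angluin and Laird [1], who did so to obtain an upper bound on the noise rate. Our contribution is the stopping rule and its analysis, which we have not seen elsewhere.

Section 2 fixes notation. Section 3 proves the theorem and then recovers the sample bounds of [6]. Section 4 treats further types of noise.

## 2 Learning Models

Labels are $\pm1$. An unknown target $f$ belongs to a known class $\mathcal F$, and examples $x$ are drawn from an unknown distribution $D$. The oracle $EX(f,D)$ returns $\langle x,f(x)\rangle$. We write $\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$, and call $h$ *good* if $\mathrm{err}(h)\le\varepsilon$ and *bad* otherwise. A PAC learner must output a good hypothesis with probability at least $1-\delta$. We take $\varepsilon\le1/4$ and $\delta\le 1/2$, since meeting these values also meets larger ones. If $h$ is randomized, its coins are regarded as part of $x$.

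An SQ algorithm sees no examples. It submits queries $\chi(x,y)\in\{0,1\}$ and receives approximations to
$$P_\chi=\mathbf E_{x\sim D}[\chi(x,f(x))].$$
Let $\tau\in(0,1)$ be its minimum tolerance, and call an answer *valid* if it lies within $\tau$ of $P_\chi$. When all answers are valid, the algorithm returns a good hypothesis. Algorithms that may fail on their own coins are covered by a note after the main proof.

Our simulation sometimes gives invalid answers. We therefore cut off the algorithm, and each evaluation of a query or hypothesis, at its time bound and supply a default output. Runs with valid answers are unaffected.

The main proof uses one outside result.

**Hoeffding's inequality [7].** *Let $\bar Z$ be the average of $m$ independent random variables with values in an interval of length $t$. For $\theta>0$, each of the events $\bar Z-\mathbf E\bar Z>t\theta$ and $\bar Z-\mathbf E\bar Z<-t\theta$ has probability at most $e^{-2m\theta^2}$.*

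## 3 Learning with Both Types of Noise

### 3.1 The CAM Oracle

Each call to the CAM oracle of [6] independently takes one of three branches:
$$
EX^{\eta,\beta}_{\mathrm{CAM}}(f,D)=
\begin{cases}
EX(f,D)&\text{with probability }1-\eta-\beta,\\
EX(-f,D)&\text{with probability }\eta,\\
\text{an adversarial example}&\text{with probability }\beta.
\end{cases}
$$
The adversary knows $f$, $D$ and the history of the computation. The learner is told neither $\eta$ nor $\beta$, but only a bound $\eta_b$ with $\eta\le\eta_b<1/2$. Error is still measured on noise-free examples.

### 3.2 Simulating Statistical Queries with a Stopping Rule

**Theorem 1** (Decatur [6, Theorem 3]) *Let $A$ be an SQ algorithm that learns $\mathcal F$ to accuracy $\varepsilon$ with minimum tolerance $\tau$. From $A$ one can construct a PAC learner for $\mathcal F$ that tolerates CAM error whenever*
$$\eta\le\eta_b<1/2\qquad\text{and}\qquad\beta\le\frac{\tau(1/2-\eta)}{16}.$$
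*It runs $A$ at most $O\big(\frac1\tau\log\frac1{1/2-\eta_b}\big)$ times. Its running time is polynomial in the time bounds of $A$, $1/\tau$, $1/(1/2-\eta_b)$ and $\log(1/\delta)$.*

**Note:** The constant $1/16$ and the bound on the number of runs are those of [6]. The condition on $\beta$ involves the true rate $\eta$, however loose $\eta_b$ may be.

**Proof:** Write each query as $\chi(x,y)=a(x)+y\,b(x)$, where
$$a(x)=\frac{\chi(x,1)+\chi(x,-1)}2,\qquad b(x)=\frac{\chi(x,1)-\chi(x,-1)}2 .$$
Then $|b|\le1/2$ and $P_\chi=\mathbf E[a]+\mathbf E[fb]$, with expectations taken over $D$. For $t\ge1$ define the amplified query
$$\chi_t(x,y)=a(x)+t\,y\,b(x).$$
Its possible values are $0$, $1$ and $(1\pm t)/2$, which lie in an interval of length $t$. Put $T=1/(1/2-\eta_b)$. The learner is as follows.

> For $t=1,\ (1+\tau/3),\ (1+\tau/3)^2,\dots$, while $t\le T$:
>
> 1. Run $A$, answering each query $\chi$ with the average of $\chi_t$ over $m$ fresh examples. Let $h$ be its output.
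> 2. Answer the query "$h(x)\ne y$" in the same way. If the answer is at most $\varepsilon$, output $h$ and halt.

The loop has $K=O(\tau^{-1}\log T)$ rounds. If $A$ makes at most $N$ queries, take
$$\theta=\frac{\tau}{32T},\qquad m=\left\lceil\frac1{2\theta^2}\ln\frac{3K(N+1)}\delta\right\rceil .$$
This gives the stated running time.

For the analysis, let $s=t(1-2\eta)$. This is the net factor by which noise and amplification together scale a correlation.

**Lemma 2** *In a round with $s\le2$, the answer $v$ to any one query satisfies*
$$\big|\,v-\mathbf E[a]-s\,\mathbf E[fb]\,\big|\le\tau/8,\tag{1}$$
*except with probability at most $3e^{-2m\theta^2}$, conditionally on the history before its sample is drawn.*

**Proof:** Imagine repairing the sample by replacing each adversarial example with a fresh draw from $EX(f,D)$. The repaired examples are independent draws from $D$ whose labels are flipped with probability exactly $\eta$. On them, $\chi_t$ has mean $\mathbf E[a]+s\,\mathbf E[fb]$.

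By Hoeffding's inequality, except with the stated probability, the repaired average is within $t\theta$ of this mean and at most a fraction $\beta+\theta$ of the examples were replaced. The repair then moved the average by at most $t(\beta+\theta)$. Since $t\beta\le s\tau/32\le\tau/16$ and $t\theta\le\tau/32$, the total error is at most $t\beta+2t\theta\le\tau/8$. □

The factor $s$ starts in $(0,1]$ and is multiplied by $1+\tau/3$ in each round. Let $s_*$ be the first term of this progression that is at least $1+\tau/2$. Then
$$1+\tau/2\le s_*<(1+\tau/2)(1+\tau/3)\le1+\tau<2 .$$
The corresponding $t$ is less than $2/(1-2\eta)\le T$, so this round belongs to the loop. By a union bound, with probability at least $1-\delta$, every answer given up to and including this round satisfies (1). Assume that this happens.

The query in step 2 has $a=1/2$ and $b=-h/2$, so its answer satisfies
$$\Big|\,v-\tfrac12+s\big(\tfrac12-\mathrm{err}(h)\big)\Big|\le\tfrac\tau8\le\tfrac\tau2\big(\tfrac12-\varepsilon\big).\tag{2}$$
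Three observations finish the proof.

**(i)** *If $s<1-\tau/2$, a bad hypothesis is rejected.* When $\mathrm{err}(h)>\varepsilon$, inequality (2) gives
$$v>\tfrac12-\big(s+\tfrac\tau2\big)\big(\tfrac12-\varepsilon\big)>\varepsilon .$$

**(ii)** *If $1-\tau/2\le s\le s_*$, the hypothesis is good.* By (1), every answer given to $A$ is valid:
$$|v-P_\chi|\le\tfrac12|s-1|+\tfrac\tau8<\tau .$$

**(iii)** *If $s=s_*$, the hypothesis is accepted.* It is good by (ii), so (2) gives
$$v\le\tfrac12-\big(s_*-\tfrac\tau2\big)\big(\tfrac12-\varepsilon\big)\le\varepsilon .$$

By (iii), the learner halts no later than the round with $s=s_*$. By (i) and (ii), its output is good. □

**Note:** The correctness of $A$ is used only in the rounds of (ii). There $s$ increases by at least $\tau/6$ per round within an interval of length at most $3\tau/2$, so there are at most ten such rounds. If $A$ is randomized and fails on valid answers with probability at most $\delta'$, the learner therefore fails with probability at most $\delta+10\delta'$. Rescaling $\delta$ and $\delta'$ gives the theorem for such algorithms.

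**Note:** The proof assumes nothing about the ratio $\tau/\varepsilon$. For restricted distributions this ratio can be arbitrarily large. For example, tolerance $1/5$ identifies a single-variable target exactly under the uniform distribution on the cube. Ranking by disagreements is unreliable in this range. If $\mathrm{err}(h)=2\varepsilon$ and the adversary always sides with $h$ against $f$, the disagreement rate of $h$ minus that of $f$ is $2\varepsilon(1-2\eta-\beta)-\beta$. This is negative once $\beta\ge2\varepsilon(1-2\eta)$.

### 3.3 Reusing Examples

Theorem 1 is now proved. Decatur's proof also records three sample bounds, and we check that the stopping rule achieves each of them. As above, $\theta=\tau(1/2-\eta_b)/32$. Let $\mathcal Q$ be the set of queries that $A$ can ask when its answers are valid.

**Corollary 3** *The learner can be implemented with a total of*

- *$O(\theta^{-2}\log(|\mathcal Q|/\delta))$ examples if $\mathcal Q$ is finite;*
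- *$O(\theta^{-2}(q\log(1/\theta)+\log(1/\delta)))$ examples if $\mathcal Q$ has VC dimension $q$;*
- *$O(N\theta^{-2}\log(N/\delta))$ examples in general.*

**Proof:** Carry out step 1 for all values of $t$ side by side. Then carry out step 2 for all of them on one new sample, and output the accepted hypothesis with the least $t$. We allow failure probability $\delta/2$ for each stage.

Step 1 needs (1) only in the at most ten rounds of (ii). For the third bound, use one fresh sample for the $j$th query of every run, and take a union bound over $10N$ answers. For the first two bounds, use a single sample throughout. We have
$$\chi_t(x,y)=\tfrac{1+t}2\,\chi(x,y)+\tfrac{1-t}2\,\chi(x,-y),$$
and the absolute values of the coefficients sum to $t$. Hence the proof of Lemma 2 applies to all these rounds and all $\chi\in\mathcal Q$ at once, provided that the repaired frequencies of every $\chi(x,y)$ and $\chi(x,-y)$ are within $\theta$ of their means. Hoeffding's inequality and a union bound give this at the first sample size. The uniform convergence theorem [12] states that the second size gives it for a class of VC dimension $q$.

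For step 2, number the rounds of (i) backwards as $i=0,1,2,\dots$. In round $i$ we have $s(1+i\tau/3)<1-\tau/2$. The inequality in (i) therefore has slack at least $si\tau/12$, which is at least $it\theta$ because $t\theta\le s\tau/64$. So this round tolerates a deviation of $(i+1)t\theta$ in the repaired average, in place of $t\theta$. Counting also the rounds of (ii) and the bound on the adversary's share, a test sample of size $m'$ fails with probability at most
$$21e^{-2m'\theta^2}+2\sum_{i\ge0}e^{-2m'(i+1)^2\theta^2}.$$
This is at most $\delta/2$ for some $m'=O(\theta^{-2}\log(1/\delta))$. □

## 4 Further Hybrid Models

Decatur [6, Section 4] also considers perturbations of the distribution. Suppose that $A$ is guaranteed to work on $D$. The test distribution $D_1$ is within total variation distance $\gamma$ of $D$, and the CAM oracle draws from a distribution $D_2$ within distance $\sigma$ of $D_1$. Our learner needs no change.

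**Corollary 4** *If $\beta+\gamma+\sigma\le\tau(1/2-\eta)/16$, then with probability at least $1-\delta$ the learner of Theorem 1 outputs a hypothesis with error at most $\varepsilon$ on $D$, and hence at most $\varepsilon+\gamma$ on $D_1$.*

**Proof:** Couple each draw from $D_2$ with a draw from $D$ so that the two differ with probability at most $\gamma+\sigma$. Extend the repair in Lemma 2 by substituting the draw from $D$, labelled by $f$ and flipped exactly when the original was flipped. Each example now needs repair independently with probability at most $\beta+\gamma+\sigma$. Thus (1) holds with expectations over $D$, and the rest of the proof uses the oracle only through (1). □

## References

[1] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.

[2] J. Aslam and S. Decatur. Specification and simulation of statistical query algorithms for efficiency and noise tolerance. *Journal of Computer and System Sciences*, 56(2):191–208, 1998.

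[3] M. F. Balcan and V. Feldman. Statistical active learning algorithms for noise tolerance and differential privacy. arXiv:1307.3102, 2013.

[4] N. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. *Journal of Machine Learning Research*, 2:359–395, 2002.

[5] S. Decatur. Statistical queries and faulty PAC oracles. In *Proceedings of the Sixth Annual ACM Workshop on Computational Learning Theory*, pages 262–268, 1993.

[6] S. Decatur. Learning in hybrid noise environments using statistical queries. In *Pre-proceedings of the Fifth International Workshop on Artificial Intelligence and Statistics*, PMLR R0:175–185, 1995.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[8] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

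[9] N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *Advances in Neural Information Processing Systems 26*, 2013.

[10] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

[11] L. Valiant. Learning disjunctions of conjunctions. In *Proceedings of the Ninth International Joint Conference on Artificial Intelligence*, 1985.

[12] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.
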